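# Eliminating Disagreement Drift in Federated Multi-Objective Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In client-centric federated alignment, every client weighs several conflicting rewards by itself and uploads a single model. The existing guarantee for this design, proved for the actor–critic form of FIRM, reaches only a neighborhood of Pareto stationarity. The neighborhood grows with client heterogeneity, and the leading sampling error does not improve with the number of clients. We remove both limitations without enlarging the uploads. Our method, **A-FIRM** (Anchored FIRM), linearizes each client's regularized conflict-resolution problem at the most recent displacement of the global model. We prove a finite-time bound with no additive disagreement term, for arbitrary heterogeneity and every regularization strength. With $C$ clients, the Pareto-stationarity gap falls to $\epsilon$, up to the critic's approximation error, in $\mathcal O(1/\epsilon)$ rounds and $\widetilde{\mathcal O}(1/(C\epsilon^2)+\epsilon^{-3/2})$ transitions per client. Every *global* objective also satisfies an approximate ascent inequality whose tolerance does not depend on heterogeneity. The analysis covers partial participation. A counterexample shows that no sharper analysis of the original algorithm could give these guarantees.

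## 1 Introduction

A language model is usually aligned against several rewards at once, and improving one of them can degrade another. When the preference data belong to different clients, training must also economize on communication (McMahan et al., 2017). These two demands meet in the choice of objective weights. A server can choose weights that suit the whole population, but it needs objective-specific information to do so. A client can choose weights without communicating, but it sees only its own data. This raises a basic question: *Can clients that choose their own weights, and upload only a model, reach Pareto stationarity of the global objectives?*

Server-centric methods collect one update per objective (Yang et al., 2023), compressed Jacobians (Askin et al., 2025), or reports of objective values (Dehghanpour et al., 2026). FIRM (Nourzad et al., 2025; Anonymous, 2027) collects none of these. Each client solves a regularized subproblem of the multiple-gradient descent algorithm (MGDA; Désidéri, 2012), and the server averages the resulting models. For the actor–critic version, TFIRM, Theorem 4.5 of Anonymous (2027) bounds the average Pareto-stationarity gap by

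$$
\begin{aligned}
\mathcal O\Big(&\frac{\log T}{\alpha T}+\frac{M}{CB}+\frac{M}{B^2}+\zeta_{\rm approx}+\varepsilon_{\rm critic}+\alpha^2K^2\\
&+\frac{M^{3/2}}{\beta}\Big[\frac1{\sqrt B}+\alpha K+\sqrt{\zeta_{\rm approx}}+\sqrt{\varepsilon_{\rm critic}}+\zeta_{\rm het}\Big]\Big).
\end{aligned}\tag{1}
$$

Here there are $M$ objectives, $C$ clients, and $T$ actor steps of size $\alpha$, grouped into rounds of $K$ steps. The batch size is $B$ and the regularization strength is $\beta$. The quantities $\zeta_{\rm approx}$ and $\varepsilon_{\rm critic}$ are critic errors, and $\zeta_{\rm het}$ measures heterogeneity. The second line of (1) is called *multi-objective disagreement drift*. More samples or smaller steps do not remove its heterogeneity part.

We answer the question affirmatively by changing the client update. Two consecutive broadcasts reveal the direction in which the federation is moving. In **A-FIRM**, each client gives more weight to those of its objectives that this shared direction serves least well, and it uses the direction as momentum. Differences between clients then affect the weights only through inner products with the shared direction. They therefore die out as training settles.

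This paper makes four contributions. 1) We prove a finite-time bound in which heterogeneity only multiplies the other error terms. It has no disagreement floor, no $\log T$ factor, and fourth-order local drift. 2) We obtain linear speedup in the number of clients, counting critic samples, and we allow partial participation. 3) We prove an approximate ascent guarantee for every global objective, which fixed weights cannot provide. 4) We show that TFIRM, and any method that stays close to the clients' own MGDA directions, cannot converge exactly in general.

The table compares what is needed to certify a gap of order $\epsilon$, for fixed $M$ and $\beta$.

| | TFIRM, from (1) | A-FIRM |
|---|---|---|
| Heterogeneity | $\zeta_{\rm het}=\mathcal O(\epsilon)$ | arbitrary |
| Critic approximation | $\zeta_{\rm approx}=\mathcal O(\epsilon^2)$ | $\zeta_{\rm approx}=\mathcal O(\epsilon)$ |
| Rounds | $\widetilde{\mathcal O}(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-1})$ |
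| Transitions per client | $\widetilde{\mathcal O}(\epsilon^{-4})$ | $\widetilde{\mathcal O}(\epsilon^{-2}/C+\epsilon^{-3/2})$ |
| Upload per client and round | one model | one model |

**Additional Related Work.** Appendix A discusses other methods and the origins of the tools we use.

## 2 Problem Formulation

We work in the model of Anonymous (2027). Clients $c\in[C]$ train a common policy $\pi_\theta$ with $\theta\in\mathbb R^d$.

**Definition 2.1 (Client MOMDP).** The environment of client $c$ is a multi-objective Markov decision process with transition kernel $P_c$ and rewards $r_c^1,\dots,r_c^M$ taking values in $[0,r_{\max}]$. The finite state and action spaces, the initial distribution $\rho$, and the discount $\gamma\in(0,1)$ are common to all clients.

**Global Multi-Objective Problem.** Let $J^{j,c}(\theta)$ be the expected discounted return of $r_c^j$ under $\pi_\theta$ and $P_c$. It lies in $[0,J_{\max}]$, where $J_{\max}=r_{\max}/(1-\gamma)$. Put $J^j=\frac1C\sum_cJ^{j,c}$. We write $\mathbf J^c$ and $\mathbf J$ for the vectors of local and global returns, and $\nabla\mathbf J^c,\nabla\mathbf J\in\mathbb R^{d\times M}$ for their gradient matrices. Let $\Delta_M$ be the probability simplex and $u=\mathbf 1/M$ its center. Unmarked norms are Euclidean.

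**Definition 2.2 (Pareto stationarity).** The Pareto-stationarity gap is
$$\mathcal G(\theta)=\min_{\lambda\in\Delta_M}\|\nabla\mathbf J(\theta)\lambda\|^2 .$$
We call $\theta$ $\epsilon$-Pareto-stationary when $\mathcal G(\theta)\le\epsilon$.

## 3 The A-FIRM Algorithm

**Client-Side Conflict Resolution.** Let $A\in\mathbb R^{d\times M}$ hold a client's estimated gradients. FIRM selects the weights

$$\arg\min_{\lambda\in\Delta_M}\Big\{\|A\lambda\|^2+\frac\beta2\|\lambda\|^2\Big\}.\tag{2}$$

A-FIRM replaces $\|A\lambda\|^2$ by its linearization at an anchor $y\in\mathbb R^d$:

$$\lambda(A,y)=\arg\min_{\lambda\in\Delta_M}\Big\{2\langle y,A\lambda\rangle+\frac\beta2\|\lambda\|^2\Big\}=\Pi_{\Delta_M}\Big(-\frac2\beta A^\top y\Big),\tag{3}$$

where $\Pi$ is Euclidean projection. The optimality conditions of (2) and (3) agree when $y=A\lambda$. Hence FIRM's direction is the unique solution of $y=A\lambda(A,y)$. In this sense a FIRM client is anchored at its own direction, while an A-FIRM client is anchored at the direction of the federation.

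> **Algorithm 1: Anchored FIRM (A-FIRM)**
>
> **Input:** $\theta_0$, rounds $R$, local steps $K$, cohort size $n\le C$, step size $\alpha>0$, momentum parameter $\eta\in(0,1]$, regularization $\beta>0$. Set $\theta_{-1}=\theta_0$.
>
> For $r=0,\dots,R-1$:
>
> 1. The server draws a uniformly random set $\mathcal C_r$ of $n$ clients and broadcasts $\theta_r$.
> 2. Each $c\in\mathcal C_r$ sets $y_r=(\theta_r-\theta_{r-1})/(\alpha K)$ and $\theta^c_{r,0}=\theta_r$.
> 3. For $k=0,\dots,K-1$, the client forms an estimate $A^c_{r,k}$ of $\nabla\mathbf J^c(\theta^c_{r,k})$ and sets
> $$\lambda^c_{r,k}=\lambda(A^c_{r,k},y_r),\qquad \theta^c_{r,k+1}=\theta^c_{r,k}+\alpha\big[(1-\eta)y_r+\eta A^c_{r,k}\lambda^c_{r,k}\big].$$
> 4. The clients upload $\theta^c_{r,K}$, and the server sets $\theta_{r+1}=\frac1n\sum_{c\in\mathcal C_r}\theta^c_{r,K}$.

**Communication.** Under full participation, the messages have exactly the form used by FIRM. Under partial participation, a client that missed the previous broadcast also downloads $\theta_{r-1}$. No weights, objective values, or objective-specific gradients are transmitted.

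## 4 Theoretical Analysis

### 4.1 Theoretical Setup and Assumptions

Gradients are estimated as in TFIRM. A linear critic performs $N$ projected temporal-difference (TD) updates on Markovian batches of length $D$, and the actor then uses a Markovian batch of length $B$. Appendix B gives the details. We use the conditions under which (1) is derived.

**Assumption 4.1 (Mixing).** The state chain $P_{c,\theta}$ induced by $\pi_\theta$ at client $c$ has a stationary law $\mu_{c,\theta}$. There are $\kappa>0$ and $\varrho\in(0,1)$ with $\|P^i_{c,\theta}(s,\cdot)-\mu_{c,\theta}\|_{\rm TV}\le\kappa\varrho^i$ for all $i,s,c,\theta$.

**Assumption 4.2 (Critic Approximation).** The critic's features satisfy $\|\phi(s)\|\le1$. For some $\lambda_A>0$, the matrices
$$\Phi_{c,\theta}=\mathbb E_{s\sim\mu_{c,\theta},\,s'\sim P_{c,\theta}(s,\cdot)}\big[\phi(s)(\gamma\phi(s')-\phi(s))^\top\big]$$
satisfy $x^\top\Phi_{c,\theta}x\le-\lambda_A\|x\|^2$ for all $x,c,\theta$.

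**Assumption 4.3 (Boundedness and Smoothness).** The policy is continuously differentiable in $\theta$, its score $\psi_\theta=\nabla_\theta\log\pi_\theta$ has norm at most $C_\psi$, and every $\nabla J^{j,c}$ is $L$-Lipschitz.

These conditions bound all true and estimated gradients by a constant $G$, given in Appendix B. We make no assumption on heterogeneity and simply define

$$\zeta_{\rm het}^2=\sup_\theta\frac1C\sum_{c=1}^C\|\nabla\mathbf J^c(\theta)-\nabla\mathbf J(\theta)\|_F^2\le MG^2 .$$

This $\zeta_{\rm het}$ is at most the worst-client constant in (1). For a critic step size $\alpha'\le\lambda_A/4$, put

$$\varepsilon_{\rm critic}=(1-\alpha'\lambda_A/2)^N+\frac1D,\qquad \nu=\frac1B+\varepsilon_{\rm critic}.$$

Thus $\varepsilon_{\rm critic}$ is the standard bound on the critic's mean squared error, of the form used in Lemma D.5 of Anonymous (2027). Unless stated otherwise, hidden constants depend only on $r_{\max},\gamma,\alpha'$ and the constants in the assumptions.

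**Theorem 4.4 (Finite-Time Pareto-Stationarity Bound for A-FIRM).** *Let Assumptions 4.1–4.3 hold, let $n=C$ and $T=KR$, and choose $\eta=L\alpha K\le\frac1{400}\min\{1,\beta/(MG^2)\}$. Then*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\,\mathcal G(\theta_r)\le\Lambda\cdot\mathcal O\Big(\underbrace{\frac1{\alpha T}}_{\text{optimization}}+\underbrace{\frac{\alpha\nu}{C}}_{\text{sampling}}+\underbrace{\nu^2+\zeta_{\rm approx}}_{\text{estimator bias}}+\underbrace{\alpha^4K^2(K-1)^2}_{\text{local drift}}\Big),\tag{4}
$$

*where*
$$\Lambda=1+\frac{\zeta_{\rm het}^2+M(\nu+\zeta_{\rm approx})}{\beta}=\mathcal O\Big(1+\frac M\beta\Big).$$

Appendix D proves a more general statement with explicit constants and partial participation.

**Interpretation of the Bound.** The gap never exceeds $G^2$, so (1) is informative only when all its terms are $\mathcal O(1)$. In that range $\Lambda=\mathcal O(1)$, and our step-size condition holds up to a constant factor. The right side of (4) is then at most a constant times the first line of (1), and the second line has disappeared. Unlike (1), the bound remains informative for arbitrarily heterogeneous clients. Appendix E removes the dependence on $M$ by using an entropic regularizer.

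**Corollary 4.5 (Complexity).** *Treat $M$ and $\beta$ as constants, and let $\epsilon\in(0,1)$ and $n=C$.*

*(a) With the actor–critic estimator, A-FIRM attains an average expected gap of $\mathcal O(\epsilon+\zeta_{\rm approx})$ in $\mathcal O(1/\epsilon)$ rounds. Each client uses $\widetilde{\mathcal O}(1/(C\epsilon^2)+\epsilon^{-3/2})$ actor and critic transitions in total.*

*(b) With one Monte Carlo trajectory per local step, it attains an average expected gap of $\mathcal O(\epsilon)$ in $\mathcal O(\epsilon^{-5/4})$ rounds. Each client uses $\mathcal O(1/(C\epsilon^2)+\epsilon^{-5/4})$ transitions in expectation.*

A small gap could also be obtained by freezing the weights, at the cost of ignoring conflicts. The next result shows that A-FIRM does resolve them, and does so for the global objectives.

**Theorem 4.6 (Global Conflict Avoidance).** *In the setting of Theorem 4.4, for every objective $j$ and every $0\le t<R$,*

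$$
\mathbb EJ^j(\theta_t)-J^j(\theta_0)\ge\alpha K\sum_{r=0}^{t}\Big[\frac12\mathbb E\|y_r\|^2-\frac\beta7-\mathcal O\big(\nu^2+\zeta_{\rm approx}+\alpha^4K^2(K-1)^2\big)\Big].
$$

**Remark 4.7 (Comparison with a Central Solver).** A central solver applying (2) to the exact global gradients obtains a direction $y$ with $\langle\nabla J^j,y\rangle\ge\|y\|^2-\beta/8$ (Lemma C.2). Theorem 4.6 recovers the cumulative form of this inequality, up to constants and bias, with no dependence on $\zeta_{\rm het}$. Uniform weights have no such property. For the gradients $(1,1)$ and $(-4,1)$, they decrease the first objective at rate $1/2$. Nor does A-FIRM obtain the guarantee merely by moving slowly: Theorem D.1(d) bounds the progress of every objective from below in terms of the gap.

**Proof Sketch.** The server iterates follow a heavy-ball recursion with velocity $y_r$. We study a mixture of the objectives minus the kinetic energy of this recursion. Because all clients use the same anchor, their optimality conditions can be averaged without error. For the uniform mixture, the resulting inequality controls both $\|y_r\|^2$ and $\beta\|\lambda^c_{r,k}-u\|^2$. For a single objective, it gives Theorem 4.6. We then show that $y_r$ tracks a convex combination of the global gradients. Under full participation, heterogeneity enters the tracking error only through products with $\lambda^c_{r,k}-u$, which the energy inequality has already controlled. This produces the factor $\Lambda$ in place of an additive term.

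## 5 Conclusion

Choosing objective weights at the clients need not leave a residual error. Anchoring the local subproblem at the last global displacement removes the heterogeneity floor, yields linear speedup, and controls conflicts among the global objectives. Each client still uploads one model per round.

**Limitations.** The guarantees hold in expectation for a modified algorithm. They do not cover PPO, and we report no experiments. The term $\zeta_{\rm approx}$ remains when a linear critic is used, and we do not claim that $\Lambda$ is optimal. Theorem 4.6 limits the rate at which an objective can fall but does not make it monotone. For fixed $\beta$, the weights approach $u$ on average as the bound vanishes. Centralized FIRM has the same preference, since its direction is zero only when its weights equal $u$.

## A Related Work

**1) Federated Multi-Objective Optimization.** The closest result is (1). The bound stated by Nourzad et al. (2025) also contains an additive heterogeneity term. Among methods that choose weights at the server, FedCMOO converges at rate $\mathcal O(R^{-1/2})$ (Askin et al., 2025). FedHV has the same rate up to an error in the reported objectives (Dehghanpour et al., 2026). Zhao et al. (2026) obtain $\mathcal O(R^{-2/3})$ by variance reduction. Jiang et al. (2027) survey these developments, including the drift-corrected method DREAM. These methods address supervised problems with other oracles, so their sample counts are not directly comparable with ours. To our knowledge, no earlier result combines client-chosen weights, model-only uploads, exact convergence under heterogeneity, linear speedup, and global conflict avoidance.

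**2) Centralized Multi-Gradient Methods.** The duality between weights and directions behind (3) is classical (Fliege and Svaiter, 2000). Linearizing the minimum-norm problem is the basis of its Frank–Wolfe solver (Sener and Koltun, 2018). FAMO adjusts weights according to progress along the last step (Liu et al., 2023). Chayti et al. (2026) combine momentum on the blended gradient with entropic weight updates. Using a fixed mixture as a potential for an adaptive-weight method follows Chen et al. (2024); see also Huang and Chen (2026).

**3) Federated Momentum and Actor–Critic Theory.** The momentum step in Algorithm 1 is that of FedCM (Xu et al., 2021). Cheng et al. (2024) analyzed it for a single objective without a heterogeneity assumption. Our potential is the usual energy of the heavy-ball method of Polyak (1964). The actor–critic estimator and its mixing arguments follow Xu et al. (2020) and Zhou et al. (2024). The new ingredient here is the use of the shared momentum as the anchor of every client's weight problem, together with the resulting energy bound on weight disagreement.

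## B Gradient Estimators for Theoretical Analysis

Fix a client $c$ and a parameter $\theta$. All objectives use the same transitions.

**Critic.** Define the TD error
$$\delta^j(w;s,a,s')=r_c^j(s,a)+\gamma\phi(s')^\top w-\phi(s)^\top w .$$
Let $\mathcal H$ be the ball about the origin of radius $R_w=2r_{\max}/\lambda_A$. Start from any $w_0\in\mathcal H$ and any state, both of which may depend on the past. For $i=1,\dots,N$, sum over the next $D$ transitions of the chain and set
$$\widehat w_i=w_{i-1}+\frac{\alpha'}D\sum\delta^j(w_{i-1};s,a,s')\phi(s),\qquad w_i=\Pi_{\mathcal H}(\widehat w_i).$$

**Actor.** From any starting state, draw $B$ transitions $(s,a,s')$. After each one, continue from $s'$ with probability $\gamma$ and restart from $\rho$ otherwise. Column $j$ of the estimate is
$$g^j=\frac1{(1-\gamma)B}\sum\delta^j(w_N;s,a,s')\,\psi_\theta(s,a).$$

The actor's state chain has a stationary law $d_{c,\theta}$, which satisfies $d_{c,\theta}=(1-\gamma)\rho+\gamma d_{c,\theta}P_{c,\theta}$. Let $V=V^{j,c}_\theta$ be the value function. The policy-gradient theorem (Sutton et al., 1999) states that

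$$\nabla J^{j,c}(\theta)=\frac1{1-\gamma}\,\mathbb E_{s\sim d_{c,\theta},\,a\sim\pi_\theta,\,s'\sim P_c}\big[\psi_\theta(s,a)\big(r_c^j(s,a)+\gamma V(s')\big)\big].\tag{5}$$

Let $w^*$ be the TD fixed point, defined by $\Phi_{c,\theta}w^*+\mathbb E_{\mu_{c,\theta},\pi_\theta}[r^j_c\phi]=0$. As in (1),
$$\zeta_{\rm approx}=\sup_{\theta,j,c}\mathbb E_{s\sim d_{c,\theta}}\big(V(s)-\phi(s)^\top w^*\big)^2 .$$
All true and estimated gradients have norm at most
$$G=\frac{C_\psi}{1-\gamma}\max\{r_{\max}+2R_w,\;J_{\max}\}.$$

**Monte Carlo Alternative.** This is the standard random-horizon construction; compare Agarwal et al. (2021). Draw independent $i,i'$, each equal to $l\ge0$ with probability $(1-\gamma)\gamma^l$. Run $\pi_\theta$ from $\rho$ and return
$$g^j=(1-\gamma)^{-2}\,\psi_\theta(s_i,a_i)\,r^j_c(s_{i+i'},a_{i+i'}).$$
By (5) this estimate is unbiased. It is bounded by $G$ and uses at most $2/(1-\gamma)$ transitions in expectation.

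## C Technical Foundations of the Convergence Analysis

### C.1 Why the Local Subproblem Must Change

A client's *MGDA direction* is the point of smallest norm in the convex hull of its gradients.

**Proposition C.1.** *For every $\zeta\in(0,1]$ there is an instance with $C=3$, $M=2$, $\zeta_{\rm het}\le\zeta$ and $\zeta_{\rm approx}=0$ that satisfies Assumptions 4.1–4.3 with absolute constants. With exact gradients, full participation, $K=1$ and $\alpha\in(0,1]$, it has the following properties.*

*(a) For every $\beta>0$, there is a point with positive gap from which neither FIRM nor TFIRM ever moves.*

*(b) Suppose a method starts at $\theta_0=0$, and every client always steps along a vector within $\zeta/24$ of its own MGDA direction. Then $\liminf_r\mathcal G(\theta_r)\ge\zeta^2/64$.*

*Proof.* Take one state, $\phi\equiv1$, $\gamma=1/2$ and $d=1$. Let $\ell$ be a smooth function that equals the identity on $[-1,1]$ and satisfies $|\ell'|\le1$, $|\ell|\le3/2$, and $\ell'=0$ outside $[-2,2]$. Put $f_1=\ell/4$ and $f_2=-\ell^2/8$. There are four actions $(i,\pm)$, with probabilities $(1\pm f_i(\theta))/4\ge7/64$.

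For $|x|\le1$, the rewards $r(1,\pm)=4(1\pm x)$ and $r(2,\pm)=4(1\pm1)$ give the return $8+x\ell-\ell^2/2$. Its derivative on $[-1,1]$ is $x-\theta$. The assumptions hold with absolute constants, and the critic class is exact.

Let $p=\zeta/8$. For the two objectives, give the three clients the pairs of $x$-values
$$(-2p,-2p),\qquad(6p,-4p),\qquad(-4p,6p).$$
Then $\zeta_{\rm het}\le\sqrt{52}\,p\le\zeta$. On $[-1,1]$, both global gradients equal $-\theta$, so $\mathcal G(\theta)=\theta^2$.

(a) Client 1 always has direction $-2p-\theta$. For clients 2 and 3, problem (2) amounts to minimizing $(p-\theta+5pt)^2+\beta t^2/4$ over $|t|\le1$. For $\theta\in[-2p,0]$ the minimizer is interior. The resulting direction is $\chi(p-\theta)$, where $\chi=\beta/(\beta+100p^2)$. The three directions sum to zero at
$$\theta=-\frac{2p(1-\chi)}{1+2\chi}\in(-2p,0).$$
TFIRM uses the running average of the solutions of (2). Started at this point, it therefore uses the same weights as FIRM at every step, and neither method moves.

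(b) On $[-3p,0]$, the MGDA directions of clients 2 and 3 are zero. Hence
$$\theta_{r+1}=\Big(1-\frac\alpha3\Big)\theta_r+\frac\alpha3\,x_r\quad\text{for some }x_r\in[-3p,-p].$$
By induction the iterates stay in $[-3p,0]$, and $\limsup_r\theta_r\le-p$. ∎

### C.2 The Anchored Weights

**Lemma C.2.** *Let $\lambda=\lambda(A,y)$, and let $\mathbf e_j$ be a vertex of $\Delta_M$. Then*
$$\langle y,Au-A\lambda\rangle\ge\frac\beta2\|\lambda-u\|^2,\qquad\langle y,A\mathbf e_j-A\lambda\rangle\ge-\frac\beta8 .$$

*Proof.* Optimality in (3) gives $\langle2A^\top y+\beta\lambda,v-\lambda\rangle\ge0$ for all $v\in\Delta_M$. Equivalently,
$$\langle y,Av-A\lambda\rangle\ge\frac\beta2\langle\lambda,\lambda-v\rangle .$$
For $v=u$, use $\langle u,\lambda-u\rangle=0$. For $v=\mathbf e_j$, use $\|\lambda\|^2-\lambda_j\ge\lambda_j^2-\lambda_j\ge-1/4$. ∎

Both inequalities hold for every realization of $A$. The weights and the update may therefore be computed from the same batch.

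### C.3 Mixing Properties and Estimator Accuracy

The main proof uses only the following property of the estimator.

**Condition (O).** Conditionally on everything preceding a call by client $c$ at $\theta$, each column of the estimate satisfies
$$\|g^j\|\le G,\qquad\|\mathbb Eg^j-\nabla J^{j,c}(\theta)\|\le b,\qquad\mathbb E\|g^j-\mathbb Eg^j\|^2\le\sigma^2 .$$

Within a round, we order the calls first by local step and then by client. Clients draw fresh independent randomness, so the conditioning may include the cohort and all earlier calls. The Monte Carlo estimator satisfies (O) with $b=0$ and $\sigma=G$.

**Lemma C.3.** *The actor–critic estimator satisfies (O) with $\sigma^2=\mathcal O(\nu)$ and $b^2=\mathcal O(\nu^2+\zeta_{\rm approx})$.*

*Proof.* All expectations are conditional on the past of the call.

*Step 1: Markovian batches.* Let $X_1,X_2,\dots$ be successive transitions. Let $f$ be a vector-valued function with $\|f\|\le\bar f$ and stationary mean zero. By Assumption 4.1, for $l\ge i$,
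$$\big\|\mathbb E[f(X_l)\mid\text{history up to }s_i]\big\|\le2\bar f\kappa\varrho^{\,l-i}.$$
Conditioning on the history up to $s_{i+1}$ gives $|\mathbb E\langle f(X_i),f(X_l)\rangle|\le2\bar f^2\kappa\varrho^{\,l-i-1}$ for $l>i$. Summing these geometric series, we obtain from any starting state

$$\Big\|\mathbb E\frac1m\sum_{l=1}^mf(X_l)\Big\|=\mathcal O(\bar f/m),\qquad\mathbb E\Big\|\frac1m\sum_{l=1}^mf(X_l)\Big\|^2=\mathcal O(\bar f^2/m).\tag{6}$$

The same holds for the actor's chain, which mixes at rate $\gamma^i$ because it restarts.

*Step 2: Mean squared error of the critic.* Write $\Phi=\Phi_{c,\theta}$ and $\vartheta=1-\alpha'\lambda_A/2$. Taking the inner product of the fixed-point equation with $w^*$ gives $\lambda_A\|w^*\|^2\le r_{\max}\|w^*\|$. Hence $\|w^*\|\le R_w/2$. Since $\lambda_A\le\|\Phi\|_{\rm op}\le2$ and $\alpha'\le\lambda_A/4$, we have $\vartheta\in[1/2,1)$ and
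$$\|I+\alpha'\Phi\|_{\rm op}^2\le1-2\alpha'\lambda_A+4\alpha'^2\le\vartheta^2 .$$

The update has the form
$$\widehat w_i-w^*=(I+\alpha'\Phi)(w_{i-1}-w^*)+\alpha'o_i .$$
Applying (6) conditionally on the start of batch $i$ gives $\|\mathbb Eo_i\|=\mathcal O(1/D)$ and $\mathbb E\|o_i\|^2=\mathcal O(1/D)$. Projection does not increase the distance to $w^*$. Minkowski's inequality and induction therefore yield

$$\mathbb E\|w_i-w^*\|^2\le\mathbb E\|\widehat w_i-w^*\|^2=\mathcal O(\vartheta^{2i}+1/D).\tag{7}$$

*Step 3: Bias of the critic.* Because $(x-t)_+\le x^2/(4t)$ for $t>0$,
$$\|w_i-\widehat w_i\|=(\|\widehat w_i\|-R_w)_+\le\Big(\|\widehat w_i-w^*\|-\frac{R_w}2\Big)_+\le\frac{\|\widehat w_i-w^*\|^2}{2R_w}.$$
Together with (7), this gives
$$\|\mathbb Ew_i-w^*\|\le\vartheta\|\mathbb Ew_{i-1}-w^*\|+\mathcal O(\vartheta^{2i}+1/D).$$
Unrolling shows that $\|\mathbb Ew_N-w^*\|=\mathcal O(\vartheta^N+1/D)=\mathcal O(\varepsilon_{\rm critic})$.

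*Step 4: The actor.* Let $\Psi(w)$ be the stationary mean of $g^j$ when the critic is $w$. The score has mean zero given $s$, so $\Psi(w)$ is the right side of (5) with $V(s')$ replaced by $\phi(s')^\top w$. In particular, $\Psi$ is affine and $C_\psi/(1-\gamma)$-Lipschitz. Since $\gamma d_{c,\theta}P_{c,\theta}\le d_{c,\theta}$ entrywise,
$$\|\Psi(w^*)-\nabla J^{j,c}(\theta)\|\le\frac{C_\psi}{1-\gamma}\,\mathbb E_{d_{c,\theta}}\big|V-\phi^\top w^*\big|\le\frac{C_\psi}{1-\gamma}\sqrt{\zeta_{\rm approx}} .$$

Apply (6) conditionally on the critic's run. It shows that $g^j-\Psi(w_N)$ has mean $\mathcal O(1/B)$ and second moment $\mathcal O(1/B)$. As $\Psi$ is affine, $\mathbb E\Psi(w_N)=\Psi(\mathbb Ew_N)$. Step 3 now gives $b=\mathcal O(\nu+\sqrt{\zeta_{\rm approx}})$. Finally, by (7),
$$\mathbb E\|g^j-\mathbb Eg^j\|^2\le\mathbb E\|g^j-\Psi(w^*)\|^2=\mathcal O(\nu).\qquad∎$$

## D Main Proof

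Put $h=\alpha K$ and $\Gamma=\sqrt M\,G$, and define

$$
\begin{gathered}
\bar\sigma^2=\frac{\sigma^2}{nK}+\mathbb 1\{n<C\}\frac{\zeta_{\rm het}^2}{Mn},\qquad
\bar b=b+L\alpha(K-1)\eta G,\qquad
\omega=\zeta_{\rm het}+\sqrt{M(\sigma^2+b^2)},\\
\mathcal E=\frac{J_{\max}+G^2/L}{hR}+\eta\bar\sigma^2+\bar b^2,\qquad
\overline{\mathcal G}=\frac1R\sum_{r=0}^{R-1}\mathbb E\,\mathcal G(\theta_r).
\end{gathered}
$$

We write $\operatorname{avg}_r$ for the average over the $nK$ calls of round $r$, and we omit the indices of $A$ and $\lambda$ inside it.

**Theorem D.1.** *Suppose that Assumption 4.3 and Condition (O) hold, and that*

$$Lh\le\eta\le\frac1{400}\min\Big\{1,\frac\beta{\Gamma^2}\Big\}.\tag{8}$$

*Then Algorithm 1 has the following properties for every $n\in[C]$.*

*(a) The average gap satisfies $\overline{\mathcal G}\le340\,(1+\omega^2/\beta)\,\mathcal E$.*

*(b) The weights satisfy $\frac1R\sum_{r<R}\mathbb E\operatorname{avg}_r\|\lambda-u\|^2\le16\,\mathcal E/\beta$.*

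*(c) For every $j$ and all $0\le r_0\le r_1<R$,*
$$\mathbb E\big[J^j(\theta_{r_1})-J^j(\theta_{r_0-1})\big]\ge h\sum_{r=r_0}^{r_1}\Big(\frac12\mathbb E\|y_r\|^2-\frac\beta7-\bar b^2\Big)-\frac h{2\eta}\mathbb E\|y_{r_0}\|^2 .$$

*(d) For every $j$,*
$$\frac{\mathbb EJ^j(\theta_{R-1})-J^j(\theta_0)}{hR}\ge\frac{\overline{\mathcal G}}{46}-3(\beta+\omega^2)-\frac{G^2}{\eta R}.$$

### D.1 Decomposing One Round

Let $\mathbb E_r$ denote expectation given the history before $\mathcal C_r$ is drawn. Set
$$H_r=\nabla\mathbf J(\theta_r),\qquad\bar g_r=\operatorname{avg}_rA\lambda,\qquad\bar\lambda_r=\operatorname{avg}_r\lambda .$$
Averaging the local updates gives

$$y_0=0,\qquad y_{r+1}=(1-\eta)y_r+\eta\bar g_r,\qquad\theta_r=\theta_{r-1}+hy_r .\tag{9}$$

Every $A\lambda$ has norm at most $G$, and hence so do $\bar g_r$ and $y_r$. For $k<K$, it follows that

$$\|\theta^c_{r,k}-\theta_r\|\le\min\big\{hG,\;h\|y_r\|+\alpha(K-1)\eta G\big\}.\tag{10}$$

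**Lemma D.2.** *For each fixed $v\in\Delta_M$ we can write $\operatorname{avg}_rAv=H_rv+e_r(v)+\xi_r(v)$, where*
$$\|e_r(v)\|\le\bar b+Lh\|y_r\|,\qquad\mathbb E_r\xi_r(v)=0,\qquad\mathbb E_r\|\xi_r(u)\|^2\le\bar\sigma^2 .$$

*Proof.* Let $\widetilde A$ be the conditional mean of $A$ given the past of its call. Define
$$e_r(v)=\operatorname{avg}_r\big(\widetilde A-\nabla\mathbf J^c(\theta_r)\big)v,$$
$$\xi_r(v)=\operatorname{avg}_r(A-\widetilde A)v+\frac1n\sum_{c\in\mathcal C_r}\big(\nabla\mathbf J^c(\theta_r)-H_r\big)v .$$
The bound on $e_r(v)$ follows from (O), smoothness, and (10).

Given the cohort, the first part of $\xi_r(v)$ is an average of $nK$ martingale differences. By convexity, each has second moment at most $\sigma^2$. This part therefore has mean zero, has second moment at most $\sigma^2/(nK)$, and is orthogonal to the second part.

The second part is the mean of a sample drawn without replacement from a centered population. It vanishes when $n=C$. Otherwise its second moment is at most $1/n$ times the population variance. For $v=u$, that variance is at most $\zeta_{\rm het}^2\|u\|^2=\zeta_{\rm het}^2/M$. ∎

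For a random sequence $X$, define the norm
$$\|X\|_{\rm av}=\Big(\frac1R\sum_{r=0}^{R-1}\mathbb E\|X_r\|^2\Big)^{1/2}.$$
We will bound the three quantities
$$Y=\|y\|_{\rm av},\qquad U=\|\bar g-y\|_{\rm av},\qquad W=\Big(\frac1R\sum_{r=0}^{R-1}\mathbb E\operatorname{avg}_r\|\lambda-u\|^2\Big)^{1/2}.$$
All three are finite, and $W\le1$.

### D.2 Bounding the Velocity and the Weight Disagreement

For $v\in\Delta_M$, define
$$\mathcal L_r(v)=v^\top\mathbf J(\theta_{r-1})-\frac h{2\eta}\|y_r\|^2 .$$

**Lemma D.3.** *For every fixed $v\in\Delta_M$,*

$$
\frac{\mathbb E_r[\mathcal L_{r+1}(v)-\mathcal L_r(v)]}h\ge\frac12\|y_r\|^2+\mathbb E_r\operatorname{avg}_r\langle y_r,Av-A\lambda\rangle-\bar b^2-\frac\eta2\mathbb E_r\|\bar g_r-y_r\|^2 .\tag{11}
$$

*Proof.* The function $v^\top\mathbf J$ is $L$-smooth. Expanding it at $\theta_r$ and using (9) gives
$$v^\top\mathbf J(\theta_r)-v^\top\mathbf J(\theta_{r-1})\ge h\langle H_rv,y_r\rangle-\frac{Lh^2}2\|y_r\|^2 .$$
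Also by (9),
$$\frac{\|y_{r+1}\|^2-\|y_r\|^2}{2\eta}=\langle y_r,\bar g_r\rangle-\|y_r\|^2+\frac\eta2\|\bar g_r-y_r\|^2 .$$
Combining the two,
$$\frac{\mathcal L_{r+1}(v)-\mathcal L_r(v)}h\ge\langle y_r,H_rv-\bar g_r\rangle+\Big(1-\frac{Lh}2\Big)\|y_r\|^2-\frac\eta2\|\bar g_r-y_r\|^2 .$$

The anchor $y_r$ is fixed before the round and is common to all calls. Lemma D.2 therefore gives
$$\mathbb E_r\langle y_r,H_rv-\bar g_r\rangle\ge\mathbb E_r\operatorname{avg}_r\langle y_r,Av-A\lambda\rangle-\bar b\|y_r\|-Lh\|y_r\|^2 .$$
It remains to use $\bar b\|y_r\|\le\bar b^2+\|y_r\|^2/4$ and $3Lh/2\le1/4$. ∎

Take $v=u$ in (11), apply the first inequality of Lemma C.2, and sum over $r<R$. Since $y_0=0$, we have $\mathcal L_R(u)-\mathcal L_0(u)\le J_{\max}$. Thus

$$Y^2+\beta W^2\le\frac{2J_{\max}}{hR}+2\bar b^2+\eta U^2\le2\mathcal E+\eta U^2 .\tag{12}$$

### D.3 Bounding the Tracking Error

For the analysis only, define
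$$m_0=u,\qquad m_{r+1}=(1-\eta)m_r+\eta\bar\lambda_r,\qquad z_r=y_r-H_rm_r,\qquad Z=\|z\|_{\rm av}.$$
Since $m_r\in\Delta_M$, we have $\mathcal G(\theta_r)\le\|y_r-z_r\|^2$. Hence

$$\overline{\mathcal G}^{\,1/2}\le Y+Z.\tag{13}$$

**Lemma D.4.** *Let $\delta=G/\sqrt{\eta R}+\sqrt\eta\,\bar\sigma+\bar b$. Then*

$$Z\le\delta+2Y+\min\{4\Gamma,\;\omega+\sqrt\beta\}\,W,\tag{14}$$

$$U\le8\Gamma W+3Y+\delta+\bar b+\bar\sigma .\tag{15}$$

*Proof.* *Step 1: The disagreement term.* Write $e_r=e_r(u)$ and $\xi_r=\xi_r(u)$, and put
$$q_r=\operatorname{avg}_r(A-H_r)(\lambda-u).$$
Splitting $\lambda=u+(\lambda-u)$ gives

$$\bar g_r-H_r\bar\lambda_r=e_r+\xi_r+q_r .\tag{16}$$

Since $\|A-H_r\|_F\le2\Gamma$, we have $\|q\|_{\rm av}\le2\Gamma W$. The conditional mean $\widetilde q_r=\mathbb E_rq_r$ satisfies a sharper bound. Decompose
$$A-H_r=\big[A-\nabla\mathbf J^c(\theta^c_{r,k})\big]+\big[\nabla\mathbf J^c(\theta^c_{r,k})-\nabla\mathbf J^c(\theta_r)\big]+\big[\nabla\mathbf J^c(\theta_r)-H_r\big].$$
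Under $\mathbb E_r\operatorname{avg}_r$, the root mean square Frobenius norms of the three brackets are at most $\sqrt{M(\sigma^2+b^2)}$, $Lh\Gamma\le\eta\Gamma$, and $\zeta_{\rm het}$. These bounds follow from (O), from (10), and from uniform sampling of the cohort, respectively. The Cauchy–Schwarz inequality now gives

$$\|\widetilde q\|_{\rm av}\le\min\{2\Gamma,\;\omega+\eta\Gamma\}\,W.\tag{17}$$

*Step 2: Exponential averaging.* Define the linear map
$$(\mathsf FX)_r=\sum_{i<r}\eta(1-\eta)^{r-1-i}X_i .$$
Its coefficients sum to at most one over either index. Jensen's inequality therefore gives $\|\mathsf FX\|_{\rm av}\le\|X\|_{\rm av}$. If $X$ is a martingale difference sequence, the cross terms vanish. Since $\sum_{i\ge0}\eta^2(1-\eta)^{2i}\le\eta$, in that case $\|\mathsf FX\|_{\rm av}\le\sqrt\eta\,\|X\|_{\rm av}$.

*Step 3: Proof of (14).* For $r\le R-2$, equations (9) and (16) give
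$$z_{r+1}=(1-\eta)z_r+\eta(e_r+\xi_r+q_r+\tau_r),\qquad\tau_r=-\frac1\eta(H_{r+1}-H_r)m_{r+1}.$$
Smoothness and (8) imply $\|\tau_r\|\le(Lh/\eta)\|y_{r+1}\|\le\|y_{r+1}\|$. Setting $\tau_{R-1}=0$, we get $\|\tau\|_{\rm av}\le Y$. For $r<R$, the solution of the recursion is
$$z_r=(1-\eta)^rz_0+\big(\mathsf F(\xi+q-\widetilde q)\big)_r+\big(\mathsf F(e+\widetilde q+\tau)\big)_r .$$
We bound the three sequences on the right in the norm $\|\cdot\|_{\rm av}$.

- Since $\|z_0\|\le G$, the first has norm at most $G/\sqrt{\eta R}$.
- The sequence $\xi+q-\widetilde q$ consists of martingale differences, and $\|q-\widetilde q\|_{\rm av}\le\|q\|_{\rm av}$. So the second has norm at most $\sqrt\eta(\bar\sigma+2\Gamma W)$.
- By Lemma D.2 and (17), the third has norm at most $\bar b+2Y+\min\{2\Gamma,\omega+\eta\Gamma\}W$.

Adding these and using $\eta\Gamma+2\sqrt\eta\,\Gamma\le3\sqrt\eta\,\Gamma\le\sqrt\beta$ proves (14).

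*Step 4: Proof of (15).* By (16),
$$\bar g_r-y_r=H_r(\bar\lambda_r-m_r)-z_r+e_r+\xi_r+q_r .$$
Jensen's inequality gives $\|\bar\lambda-u\|_{\rm av}\le W$. Since $m-u=\mathsf F(\bar\lambda-u)$, we also have $\|m-u\|_{\rm av}\le W$. With $\|H_r\|_F\le\Gamma$, it follows that
$$U\le2\Gamma W+Z+(\bar b+Y)+\bar\sigma+2\Gamma W .$$
Substituting $Z\le\delta+2Y+4\Gamma W$ proves (15). ∎

### D.4 Final Convergence Analysis

**Proof of Theorem D.1(a) and (b).** Since $\eta\ge Lh$, we have $\delta\le\sqrt{3\mathcal E}$. Since $\sqrt\eta\le1/20$,
$$\sqrt\eta\,(\delta+\bar b+\bar\sigma)\le\Big(\frac{\sqrt3+1}{20}+1\Big)\sqrt{\mathcal E}\le\sqrt{2\mathcal E}.$$
Squaring (15) and using (8) gives
$$\eta U^2\le192\,\eta\Gamma^2W^2+27\,\eta Y^2+6\mathcal E\le\frac12\big(Y^2+\beta W^2\big)+6\mathcal E .$$
Substituting into (12), we obtain

$$Y^2+\beta W^2\le16\,\mathcal E .\tag{18}$$

This proves (b). By (13), (14) and (18),

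$$\overline{\mathcal G}^{\,1/2}\le\delta+3Y+(\omega+\sqrt\beta)W\le\Big(18+\frac{4\omega}{\sqrt\beta}\Big)\sqrt{\mathcal E}.\tag{19}$$

Part (a) follows from the Cauchy–Schwarz inequality, because $18^2+4^2=340$.

**Proof of (c).** Take $v=\mathbf e_j$ in (11) and apply the second inequality of Lemma C.2. By (8),
$$\frac\eta2\|\bar g_r-y_r\|^2\le2\eta G^2\le\frac\beta{200},$$
and $\frac18+\frac1{200}\le\frac17$. Sum from $r_0$ to $r_1$, and drop the nonnegative term $\frac h{2\eta}\mathbb E\|y_{r_1+1}\|^2$ from the lower bound.

**Proof of (d).** The definitions and (8) give $\bar\sigma\le\omega$ and $\bar b\le b+\eta^2G\le\omega+\sqrt\beta$. Using $W\le1$ in the first inequality of (19),
$$\overline{\mathcal G}^{\,1/2}\le3Y+\frac G{\sqrt{\eta R}}+3\omega+2\sqrt\beta .$$
By the Cauchy–Schwarz inequality,
$$\overline{\mathcal G}\le23\Big(Y^2+\frac{G^2}{\eta R}+\omega^2+\beta\Big).$$
Part (c) with $r_0=0$ and $r_1=R-1$ bounds the left side of (d) from below by $Y^2/2-\beta/7-\bar b^2$. Combining these facts with $\bar b^2\le2\omega^2+2\beta$ proves (d). ∎

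**Proof of Theorems 4.4 and 4.6.** For $n=C$ and $\eta=L\alpha K$, we have
$$hR=\alpha T,\qquad\eta\bar\sigma^2=\frac{L\alpha\sigma^2}C,\qquad\bar b=b+L^2G\,\alpha^2K(K-1).$$
Insert Lemma C.3 into Theorem D.1(a), and into Theorem D.1(c) with $r_0=0$. Since $\nu\le3$, we have $1+\omega^2/\beta=\mathcal O(\Lambda)$. The estimate $\Lambda=\mathcal O(1+M/\beta)$ follows from $\zeta_{\rm het}^2\le MG^2$ and $\zeta_{\rm approx}\le(J_{\max}+R_w)^2$. ∎

The bound (1) averages over the within-round mean iterates, and our bound covers these as well. Indeed, $\mathcal G^{1/2}$ is $L$-Lipschitz, and (10) gives $L\|\theta^c_{r,k}-\theta_r\|\le\|y_r\|+\bar b$. By (18), passing to those iterates changes only the constant.

**Proof of Corollary 4.5.** For (a), choose $K=1$ and let $\eta=L\alpha$ be the largest value allowed by (8). Take
$$R=\lceil1/\epsilon\rceil,\qquad B=D=\Big\lceil\frac1{C\epsilon}+\frac1{\sqrt\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac{\log D}{\log(1/\vartheta)}\Big\rceil .$$
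Then $\nu\le3/B$, so $\nu/C$ and $\nu^2$ are both $\mathcal O(\epsilon)$. Theorem 4.4 gives the stated gap, and each client uses $R(B+ND)$ transitions.

For (b), apply Theorem D.1(a) with $b=0$ and $\sigma=G$. Let $\eta=L\alpha K$ be $\epsilon^{1/4}$ times the largest value allowed by (8), and take
$$K=\lceil\epsilon^{-3/4}/C\rceil,\qquad R=\lceil\epsilon^{-5/4}\rceil .$$
Each term of $\mathcal E$ is then $\mathcal O(\epsilon)$, and each client draws $KR$ trajectories. ∎

## E Entropy-Regularized Subproblem

**Corollary E.1.** *Replace $\frac\beta2\|\lambda\|^2$ in (3) by $\beta\,{\rm KL}(\lambda\|u)$, so that $\lambda=\operatorname{softmax}(-2A^\top y/\beta)$. Suppose that Assumption 4.3 and Condition (O) hold, and that $Lh\le\eta\le\frac1{400}\min\{1,\beta/G^2\}$. Then*
$$\overline{\mathcal G}\le340\Big(1+\frac{4G^2}\beta\Big)\mathcal E .$$
*Moreover, Theorem D.1(c) holds with $\beta/7$ replaced by $\beta\big(\frac12\log M+\frac1{200}\big)$.*

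Since $\zeta_{\rm het}^2/M\le G^2$, this stationarity bound and its step-size condition are uniform in both the number of objectives and the heterogeneity.

*Proof.* The softmax formula gives, for $v\in\Delta_M$,
$$\langle y,Av-A\lambda\rangle=\frac\beta2\sum_j(\lambda_j-v_j)\log(M\lambda_j).$$
For $v=u$, the sum equals ${\rm KL}(\lambda\|u)+{\rm KL}(u\|\lambda)$. By Pinsker's inequality, this is at least $\|\lambda-u\|_1^2$. For $v=\mathbf e_j$, the sum equals ${\rm KL}(\lambda\|u)-\log(M\lambda_j)\ge-\log M$. These two bounds replace Lemma C.2.

Now measure weight vectors in $\ell_1$, including in the definition of $W$. Every true or estimated gradient matrix satisfies $\|Ax\|\le G\|x\|_1$, so we may take $\Gamma=G$. Lemmas D.2 and D.3 are unchanged, and (12) follows as before. In (17), keep only the bound $2\Gamma W$. Lemma D.4 then holds with $\omega$ replaced by $2G$, and the proofs of (a) and (c) in Appendix D.4 apply with these substitutions. ∎
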